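\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ca}{Cap}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Euclidean random matching in 2D for the Liouville measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal matching, with cost $|x-y|^q$ and $q>1$, of two samples
of $N$ points drawn from the Liouville measure (Gaussian multiplicative chaos)
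of parameter $\gamma\in(0,2)$ on the unit square. For $q=2$ and a regular
positive density, the expected total cost is asymptotic to $\log N/2\pi$
whatever the density, as conjectured by Benedetto and Caglioti and proved by
Ambrosio, Goldman and Trevisan.

We prove that for almost every realization of the Liouville measure the
expected quadratic cost is instead $N^{\kappa+o(1)}$. The exponent is
deterministic, it lies between $\gamma^2/(8+2\gamma^2)$ and
$\gamma^2/(4+2\gamma^2)$, and $\kappa\sim\gamma^2/4$ as $\gamma\to0$.

We also find the exact critical value of $q$, which is $2$ for uniform points.
The expected cost grows as a power of $N$ if $1<q<2+\gamma^2/2$, is $N^{o(1)}$
if $q=2+\gamma^2/2$, and tends to zero if $q>2+\gamma^2/2$. Up to the critical
value, we characterize the exponent through the effective nonlinear
conductance of the density.
\end{abstract}

\maketitle

\section{Introduction}

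Take a probability measure $\mu$ on $Q=[0,1]^2$, and let $x_1,\dots,x_N$,
$y_1,\dots,y_N$ be independent points with law $\mu$. For $q>1$, the cost of
the optimal matching is
\[
C_{N,q}=\min_\pi\sum_{i=1}^N|x_i-y_{\pi_i}|^q=N\,W_q^q(X^N,Y^N).
\]
Here $\pi$ runs over the permutations, $X^N$ and $Y^N$ are the empirical
measures of the two samples, and $W_q$ is the Wasserstein distance. We write
$\mathbb E_\mu$ for the average over the points. Convexity and the triangle
inequality give
\begin{equation}\label{eq:onetwo}
N\,\mathbb E_\mu[W_q^q(X^N,\mu)]\le\mathbb E_\mu[C_{N,q}]
\le2^qN\,\mathbb E_\mu[W_q^q(X^N,\mu)].
\end{equation}

For uniform points the expected cost has order $N^{1-q/2}(\log N)^{q/2}$, by
the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Thus $q=2$ separates
polynomial growth from decay. At this value Caracciolo et al.\ \cite{CLPS}
predicted, and Ambrosio, Stra and Trevisan \cite{AST} proved, that
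\begin{equation}\label{eq:area}
\mathbb E_\mu[C_{N,2}]\sim\frac{\log N}{2\pi}.
\end{equation}
Benedetto and Caglioti \cite{BC} observed that the density should drop out of
the leading term. They conjectured \eqref{eq:area} for every smooth positive
density on $Q$, and proved the estimate from above. The conjecture was settled
in \cite{AGT}, for positive H\"older densities on connected Lipschitz domains.

Since \eqref{eq:area} does not involve the density, one may ask whether it
survives when the density varies at all scales. In the plane the natural test
is the density $e^{\gamma h}$, where $h$ is the Gaussian free field or a
similar logarithmically correlated field. This is the Liouville measure, the
area measure of two-dimensional quantum gravity. Its support is the whole
square, and it is a limit of smooth positive densities, each of which
satisfies \eqref{eq:area}.

\vskip.3cm
In this paper we show that for every $\gamma\in(0,2)$ the logarithm is replaced
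by a power of $N$, and that the critical value of $q$ moves from $2$ to
\[
q_c=2+\frac{\gamma^2}{2}.
\]
More precisely, for $1<q\le q_c$ and almost every realization of the measure,
\[
\mathbb E_\mu[C_{N,q}]=N^{\kappa(q)+o(1)},\qquad
\frac{q_c-q}{2q_c}\le\kappa(q)\le\frac{q_c-q}{2(q_c-1)},
\]
while for $q>q_c$ the expected cost tends to zero. The number $\kappa(q)$ is
determined by a weighted $p$-Laplace problem, in which $p$ solves a
self-consistency equation. For the quadratic cost one has $p>2$, so the linear
equation used in \cite{CLPS,BC} is replaced by a nonlinear one. The value
$p=2$ occurs exactly at $q=q_c$.

The results are stated in Section \ref{sec:results}. Section \ref{sec:formal}
explains the self-consistency equation by a formal argument, which is not used
afterwards. In Section \ref{sec:cond} we study the conductance of the density.
Sections \ref{sec:below} and \ref{sec:above} contain the estimates of the cost
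from below and from above. In Section \ref{sec:small} we prove that
$\kappa(2)\sim\gamma^2/4$ as $\gamma\to0$.

\vskip.3cm
We close with some related work. Exact asymptotics are now available for all
finite $q\ge1$ on the flat torus \cite{AGGT}, for Gaussian densities \cite{CP},
and for samples from two different distributions \cite{Xu}. On the line, zeros
of the density produce anomalous exponents \cite{CDS}. For an arbitrary measure
on $Q$ and $q>1$ one has $\mathbb E_\mu[C_{N,q}]\le C\sqrt N$, see \cite{FG}.
The rates of \cite{WB}, which are expressed through the dimension of $\mu$,
are sharp in dimension larger than $2q$, and do not determine the rate here.
Transport maps for multiplicative chaos are constructed in \cite{RV2}. We know
of no previous result on its matching exponent.

Several tools come from other problems. The duality for planar conductors is
due to Keller \cite{Ke} and Dykhne \cite{Dy}. Biskup, Ding and Goswami
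\cite{BDG} combined duality with crossing estimates to show that the network
defined by the discrete free field has subpolynomial resistances. The case
$p=2$ of Theorem \ref{th:cond} is the continuum counterpart of their result.
Comparing crossings through a deformation of the white noise, improving tails
by percolation, and chaining crossings of nested rectangles are ideas from
Liouville first passage percolation \cite{DF,DDDF}. Multiplicative estimates
for conductances are standard on deterministic fractals \cite{KZ,BK}, and our
exponent $\theta(p)$ is the analogue of the $p$-walk dimension of \cite{MS}.

\section{Results for the Liouville measure}\label{sec:results}

Fix a smooth radial function $K\ge0$, supported in the unit disc, with
$\int K^2=1$. Let $\mathcal W$ be a white noise on $\R^2\times(0,1)$. The
letters $\eps$ and $\ell$ always denote numbers of the form $2^{-n}$, $n\ge0$.
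For $\eps\le\ell$ set
\begin{equation}\label{eq:field}
h_{\eps,\ell}(x)=\int_\eps^\ell\!\!\int_{\R^2}
K\Big(\frac{x-y}{t}\Big)\,t^{-3/2}\,\mathcal W(\de y,\de t),
\qquad h_\eps=h_{\eps,1}.
\end{equation}
These Gaussian fields are smooth, stationary and isotropic. The variance of
$h_\eps(x)$ is $\log(1/\eps)$, and $h_{\eps\ell,\ell}(\ell\,\cdot)$ has the law
of $h_\eps$. We write $\Pp$, $\E$ and $\|\cdot\|_r$ for probability,
expectation and $L^r$ norm with respect to the noise, and $\F_\ell$ for the
$\sigma$-algebra generated by the noise on $\{t\ge\ell\}$.

For $\gamma\in(0,2)$ the measures with densities
\[
\rho_\eps=\eps^{\gamma^2/2}e^{\gamma h_\eps}
\]
converge almost surely to a measure $M$, the Liouville measure. We use the
following classical facts \cite{Ka,RV1}: $M$ charges every open set, $\E M$ is
the Lebesgue measure, and
\begin{equation}\label{eq:moments}
\E[M(Q)^s]<\infty\qquad\text{for all }s\in(-\infty,4/\gamma^2).
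\end{equation}

Let $\D_\ell$ be the family of closed dyadic subsquares of $Q$ of side $\ell$,
and write $\ell_P$ for the side of a square $P$. Almost surely the boundaries
of these squares have no mass. If $P=x_P+\ell Q\in\D_\ell$, rescaling the noise
on $\{t<\ell\}$ gives a copy $M^P$ of $M$, independent of $\F_\ell$, such that
\begin{equation}\label{eq:scaling}
M(x_P+\ell A)=\ell^{\,q_c}\int_Ae^{\gamma h_\ell(x_P+\ell x)}\,M^P(\de x).
\end{equation}

For $p>1$ let $p'=p/(p-1)$. The $p$-conductance of a positive continuous weight
$w$ is
\[
\Ca_p(w)=\inf\Big\{\int_Qw\,|\nabla u|^p:\ u(0,\cdot)=0,\ u(1,\cdot)=1\Big\}.
\]
Smooth, Lipschitz and $W^{1,p}$ functions give the same infimum.

\begin{theorem}\label{th:cond}
Let $\gamma\in(0,2)$. For every $p>1$ there is a deterministic number
$\theta(p)$ such that, almost surely,
\[
\Ca_p(\rho_\eps)=\eps^{\,\theta(p)-p+o(1)}\qquad\text{as }\eps\to0.
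\]
The function $\theta(p)$ is nondecreasing, $\theta(p)/p$ is nonincreasing, and
\begin{equation}\label{eq:theta}
\theta(2)=q_c,\qquad\theta(p)\ge p,\qquad
\theta(p)\le p+\frac{\gamma^2}2\ \text{ for }p\ge2.
\end{equation}
\end{theorem}

The two monotonicity properties imply that $\theta$ is continuous. With
\eqref{eq:theta}, they show that $\theta(p)/(p-1)$ decreases strictly from
$+\infty$ to $1$. So for every $q>1$ there is a unique $p_q>1$ such that
\begin{equation}\label{eq:self}
\theta(p_q)=q\,(p_q-1).
\end{equation}
We define
\[
\kappa(q)=1-\frac{p_q'}2=\frac12\Big(1-\frac1{p_q-1}\Big).
\]
Both $p_q-2$ and $\kappa(q)$ have the sign of $q_c-q$.

\begin{theorem}\label{th:main}
Fix $\gamma\in(0,2)$ and $q>1$. Almost surely, the following holds for every
probability measure $\mu$ on $Q$ whose density with respect to $M$ is bounded
above and below by positive constants.
\begin{enumerate}
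\item If $q\le q_c$, then
\[
\lim_{N\to\infty}\frac{\log\mathbb E_\mu[C_{N,q}]}{\log N}=\kappa(q),
\qquad\frac{q_c-q}{2q_c}\le\kappa(q)\le\frac{q_c-q}{2(q_c-1)}.
\]
In particular $\mathbb E_\mu[C_{N,q_c}]=N^{o(1)}$.
\item If $q>q_c$, then $\mathbb E_\mu[C_{N,q}]=O(N^{-\delta})$ for some
deterministic $\delta>0$.
\end{enumerate}
The same statements hold for $N\,\mathbb E_\mu[W_q^q(X^N,\mu)]$.
\end{theorem}

\begin{theorem}\label{th:small}
For $\gamma\in(0,2)$ the exponent of the quadratic cost satisfies
\[
\frac{\gamma^2}{8+2\gamma^2}\le\kappa(2)\le\frac{\gamma^2}{4+2\gamma^2},
\qquad\text{and}\qquad\lim_{\gamma\to0}\frac{\kappa(2)}{\gamma^2}=\frac14.
\]
\end{theorem}

\begin{remark}
Theorem \ref{th:main} covers the Gaussian free field of any bounded domain
containing the closed square $Q$. Indeed, the covariances of that field and of
$\lim h_\eps$ both equal $-\log|x-y|$ plus a smooth function. By
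\cite[Theorem A]{JSW}, two such fields can be coupled so that their difference
is continuous near $Q$. The chaos does not depend on the regularization
\cite{Sh}, so the two measures differ on $Q$ by a positive continuous factor.
For the same reason, $\kappa(q)$ does not depend on $K$ for $q\le q_c$.
\end{remark}

\begin{remark}
We do not obtain a closed formula for $\kappa(q)$ when $q\ne q_c$, nor the size
of the factor $N^{o(1)}$. For $q>q_c$ we prove the lower bound
$N^{\kappa(q)-o(1)}$, but we do not claim that it is sharp.
\end{remark}

\section{A formal argument}\label{sec:formal}

The derivation of \eqref{eq:area} in \cite{BC} keeps the logarithmic
singularity of the Green function of $\nabla\cdot(\rho\nabla)$ and discards
its regular part. For $\rho=\rho_\eps$, duality suggests that the effective
conductivity is the geometric mean $\eps^{\gamma^2/2}$ of the density. The
discarded part then has order $\eps^{-\gamma^2/2}$, and it dominates the
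logarithm. Most of the cost should therefore come from moving the macroscopic
excess of mass, of order $N^{-1/2}$, across the square.

The difficulty is to choose $\eps$. Mass that jumps by a distance $\ell$ sees
the density averaged at scale $\ell$. The cut-off is thus the length of the
displacement, which is unknown and varies from point to point.

Divide $Q$ into squares $P$ whose side is the local displacement. The mass
that crosses $P$ is $J\approx\mu(P)$, and the Kantorovich potential varies in
$P$ by $V\approx\ell_P^q$. For any $p$, these relations are compatible with the
nonlinear Ohm law
\[
J=\mu(P)\,\ell_P^{-q(p-1)}\,V^{p-1}.
\]
On a uniform grid of step $\ell$, this law gives $Q$ the conductance
$\ell^{\,\theta(p)-q(p-1)}$. If $p$ solves \eqref{eq:self}, the conductance is
unchanged by refinement, and we no longer need to know the partition. A current
$N^{-1/2}$ then dissipates the energy $N^{-p'/2}$, and the total cost is
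$N^{1-p'/2}$.

\section{Estimates of the conductance}\label{sec:cond}

We need the weights $e^{ah_\eps}$ for all real $a$. Set $L=\log(1/\eps)$.

We first record two Gaussian estimates. Let $\tilde h_\eps$ be defined by
\eqref{eq:field} with any smooth compactly supported kernel $\tilde K$, and let
$B$ be a bounded set. For $j\ge1$ the variance of $\eps^j\nabla^j\tilde h_\eps$
is bounded. By the Sobolev embedding and Gaussian concentration, the supremum
of $\eps|\nabla\tilde h_\eps|$ over a square of side $\eps$ has Gaussian tails,
uniformly in $\eps$. A union bound over $O(\eps^{-2})$ squares gives, for all
$b,\delta>0$,
\begin{gather}
\E\exp\Big(b\,\eps\sup_B|\nabla\tilde h_\eps|\Big)=\eps^{-o(1)},
\label{eq:grad}\\
\Pp\Big(\sup_B|\tilde h_\eps|>(2\|\tilde K\|_{L^2}+\delta)L\Big)\to0.
\label{eq:max}
\end{gather}

Next, $\log\Ca_p(e^{ah})$ is an $|a|$-Lipschitz function of $h$ in the uniform
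norm. If $m_\eps$ is its median for $h=h_\eps$, Gaussian concentration
\cite{Le} gives
\begin{equation}\label{eq:conc}
\Pp\big(|\log\Ca_p(e^{ah_\eps})-m_\eps|>t\big)\le2e^{-t^2/(2a^2L)}.
\end{equation}
The same holds for the conductance of any rectangle. We put
\[
\lambda(p,a)=\liminf_{\eps\to0}\frac{m_\eps}{L},
\]
which is finite by \eqref{eq:max}.

The first lemma is the classical duality.

\begin{lemma}\label{lem:dual}
Let $\Ca^*$ denote the conductance between the horizontal sides of $Q$. Then
$\Ca^*_{p'}(w^{1-p'})=\Ca_p(w)^{1-p'}$.
\end{lemma}

\begin{proof}
If $u$ is admissible for $\Ca_p$ and $v\in W^{1,p'}$ equals $0$ on the bottom
side and a constant $c$ on the top side, then
$\int_Q(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v)=c$. With $c=1$,
H\"older's inequality gives ``$\ge$''.

Now let $u$ be the minimizer. The field $w|\nabla u|^{p-2}\nabla u$ is
divergence free and has no flux through the horizontal sides. Hence it equals
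$(\partial_2v,-\partial_1v)$ for some $v$ as above, and the identity gives
$c=\Ca_p(w)$. Since $\int w^{1-p'}|\nabla v|^{p'}=c$, the function $v/c$ gives
``$\le$''.
\end{proof}

The next lemma passes from the median for a square to all moments for an
annulus.

\begin{lemma}\label{lem:cut}
Let $p>1$, $a\in\R$, $\lambda>\lambda(p,a)$ and $r\ge1$. For arbitrarily small
values of $\eps$ there is a Lipschitz function $\chi:\R^2\to[0,1]$, depending
measurably on $h_\eps$, equal to $1$ on $[-2,2]^2$ and to $0$ outside
$[-3,3]^2$, such that
\[
\Big\|\int e^{ah_\eps}|\nabla\chi|^p\Big\|_r\le\eps^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda(p,a)<\lambda_1<\lambda_2<\lambda_3<\lambda$, and let $\eps\to0$
along a sequence on which $m_\eps\le\lambda_1L$.

\emph{Step 1: a rectangle close to a square.} Let
$A=\operatorname{diag}(1/s,s)$ with $1<s<3/2$, and let $S=AQ$. Denote by $c(S)$
the $p$-conductance of $e^{ah_\eps}$ in $S$ between the two long sides. A
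change of variables gives $c(S)\le s^p\Ca_p(e^{ah_\eps\circ A})$.

Since $A$ preserves area, $h_\eps\circ A$ is the field \eqref{eq:field} with
kernel $K\circ A$, built from another white noise. It is therefore the sum of a
copy of $h_\eps$ and of a field with kernel $K\circ A-K$. Fix $s$ so close to
$1$ that
\[
2|a|\,\|K\circ A-K\|_{L^2}<\lambda_2-\lambda_1.
\]
By \eqref{eq:max}, $c(S)\le\eps^{-\lambda_2}$ with probability at least $1/3$
for small $\eps$. Concentration then gives $c_0>0$ such that, for small $\eps$
in the sequence,
\begin{equation}\label{eq:rect}
\Pp\big(c(S)\ge\eps^{-\lambda_3}\big)\le\eps^{c_0}.
\end{equation}

\emph{Step 2: every long path crosses a copy of $S$.} Consider a path that
starts in $[-\frac12,\frac12]^2$ and leaves $[-2,2]^2$. Stop it when its
bounding box first has a side of length $1$, say the horizontal one. Since
$1/s<1<s$, there is a translate of $S$ whose horizontal projection is contained
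in that of the box, and whose vertical projection contains that of the box. The
translation can be chosen in a fixed fine grid. Hence there is a finite family
$\mathcal S$ of isometric copies of $S$ in $[-3,3]^2$, such that every such
path has a subpath joining the long sides of some $S'\in\mathcal S$ inside $S'$.

Call $z\in\Z^2$ good if $c(z+S')<\eps^{-\lambda_3}$ for all $S'\in\mathcal S$,
and bad otherwise. A site is bad with probability at most $C\eps^{c_0}$, and
this event depends only on the noise above $z+[-4,4]^2$. For good $z$, choose
smooth admissible functions $u_{z,S'}$ on $z+S'$ with energy less than
$\eps^{-\lambda_3}$. Taking them from a countable dense family makes the choice
measurable.

\emph{Step 3: the annulus.} Let $T$ be a large power of $2$, and let
$J=\lfloor T/9\rfloor$. Let $B$ be the event that for each $j=0,\dots,J-1$
there is a bad site with $|z|_\infty=2T+9j$. By independence,
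$\Pp(B)\le C_T\eps^{c_0J}$. Set
\[
g=\sum_{z\text{ good},\ |z|_\infty\le3T}\ \sum_{S'\in\mathcal S}
|\nabla u_{z,S'}|\,\mathbf 1_{z+S'}.
\]
Outside $B$, one of the $J$ rings consists of good sites. By Step 2, every
rectifiable path from $[-2T,2T]^2$ to the complement of $(-3T,3T)^2$ then has
$g$-length at least $1$. In this case let $\chi_0=(1-d)_+$, where $d$ is the
$g$-distance from $[-2T,2T]^2$. This function is Lipschitz and
$|\nabla\chi_0|\le g$ almost everywhere, so its energy is at most
$C_T\eps^{-\lambda_3}$.

On $B$ let $\chi_0$ be a fixed Lipschitz cut-off for the same annulus. Since
$\|e^{ah_\eps(x)}\|_{2r}=\eps^{-a^2r}$, we obtain
\[
\Big\|\int e^{ah_\eps}|\nabla\chi_0|^p\Big\|_r
\le C_T\big(\eps^{-\lambda_3}+\eps^{c_0J/(2r)-a^2r}\big)
\le C_T\,\eps^{-\lambda_3},
\]
once $T$ is fixed large enough.

Finally, rescale space by $1/T$. This gives a cut-off for the required annulus,
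adapted to $h_{\eps/T,1/T}$. The field $h_{1/T}$ is independent of it, and
$\sup_{[-3,3]^2}e^{ah_{1/T}}$ has all moments. So the least energy of a cut-off
for the weight $e^{ah_{\eps/T}}$ has $L^r$ norm at most $C_T\eps^{-\lambda_3}$,
which is less than $\frac12(\eps/T)^{-\lambda}$ for small $\eps$. A measurable
choice of an almost minimizer proves the lemma at the scale $\eps/T$.
\end{proof}

By iteration we now build functions that are controlled at all scales at once.
We write $3P$ for the square concentric with $P$ and of triple side.

\begin{lemma}\label{lem:multi}
Let $p>1$, $a\in\R$, $\lambda>\lambda(p,a)$ and $r\ge1$. There are random
continuous functions $f_n:\R^2\to[0,1]$, and $\F_{\ell_P}$-measurable variables
$O_P\ge0$ indexed by the dyadic squares, with these properties.
\begin{enumerate}
\item On $Q$, $f_n=0$ where $x_1\le1/8$ and $f_n=1$ where $x_1\ge3/8$.
\item For every $P$, $\osc(f_n,3P)\le O_P$ for all large $n$.
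\item For every $\ell$,
\begin{equation}\label{eq:multi}
\Big\|\sum_{P\in\D_\ell}O_P^p\,\sup_Pe^{ah_\ell}\Big\|_r
\le C\,\ell^{\,p-2-\lambda}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof distances are taken in the maximum norm. For a lattice edge $e$,
let $x_e$ be its midpoint and $df(e)$ the increment of $f$ along it. Let $U_e$
be the ball centered at $x_e$ whose radius is $100$ times the length of $e$.

Fix $\lambda(p,a)<\lambda_1<\lambda_2<\lambda$. Take $\eps\le1/100$ and $\chi$
from Lemma \ref{lem:cut}, with parameters $\lambda_1$ and $2r$. Let $\bar\chi$
be the mollification of $\chi$ at scale $\eps$. It equals $1$ on $[-1,1]^2$ and
vanishes outside $[-4,4]^2$. For an edge $e$ of $\eps\Z^2$,
\[
|d\bar\chi(e)|^p\le C\eps^{p-2}\int_{|x-x_e|\le2\eps}|\nabla\chi|^p.
\]
By \eqref{eq:grad} and H\"older's inequality, if $\eps$ is small enough the
variable
\[
X=\sum_e|d\bar\chi(e)|^p\sup_{U_e}e^{ah_\eps}
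\]
satisfies $\|X\|_r\le\eps^{p-2-\lambda_2}$.

Let $\ell_k=\eps^k$. For $z\in\ell_k\Z^2$, apply this construction to the field
$h_{\ell_{k+1},\ell_k}(z+\ell_k\,\cdot)$. We get a copy $X_{k,z}$ of $X$,
independent of $\F_{\ell_k}$. In the original coordinates we also get a cut-off
$\chi_{k,z}$, which equals $1$ within distance $\ell_k$ of $z$ and vanishes
beyond distance $4\ell_k$.

Let $f_1$ be a deterministic, compactly supported Lipschitz function with
values in $[0,1]$. We require that on $[-1,2]^2$ it equals $0$ for
$x_1\le3/16$ and $1$ for $x_1\ge5/16$. Define
\[
f_{k+1}=\frac{\sum_zf_k(z)\,\chi_{k,z}}{\sum_z\chi_{k,z}},\qquad
\mathcal E_k=\sum_e|df_k(e)|^p\sup_{U_e}e^{ah_{\ell_k}},
\]
where the sums run over the sites and the edges of $\ell_k\Z^2$. The
denominator is at least $1$, and $f_k$ is $\F_{\ell_k}$-measurable.

Let $e'$ be an edge of $\ell_{k+1}\Z^2$. Subtracting from $f_k$ its value at a
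nearby site, we find
\[
|df_{k+1}(e')|\le C\Big(\sum_e|df_k(e)|\Big)\Big(\sum_z|d\chi_{k,z}(e')|\Big).
\]
Here $e$ and $z$ are the edges and sites of $\ell_k\Z^2$ within distance
$5\ell_k$ of $x_{e'}$. For all these edges $U_{e'}\subset U_e$. Since
$h_{\ell_{k+1}}=h_{\ell_k}+h_{\ell_{k+1},\ell_k}$, it follows that
\[
\mathcal E_{k+1}\le C\sum_e|df_k(e)|^p\sup_{U_e}e^{ah_{\ell_k}}
\sum_{|z-x_e|\le10\ell_k}X_{k,z}.
\]
Minkowski's inequality, conditionally on $\F_{\ell_k}$, gives
\[
\|\mathcal E_{k+1}\|_r\le C_0\,\eps^{p-2-\lambda_2}\|\mathcal E_k\|_r,
\]
where $C_0$ depends only on $p$. We now fix $\eps$ so small that
$C_0\le\eps^{\lambda_2-\lambda}$. Then
$\|\mathcal E_k\|_r\le C\ell_k^{\,p-2-\lambda}$. From here on, constants may
depend on $\eps$.

For $n>k$, the value $f_n(x)$ is a convex combination of values $f_k(z)$, with
$z\in\ell_k\Z^2$ and $|z-x|\le4(\ell_k+\ell_{k+1}+\cdots)\le5\ell_k$. Taking
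$k=1$ proves (1). Set $O_P=1$ if $\ell_P>\ell_1$. If
$\ell_{k+1}<\ell_P\le\ell_k$ with $k\ge1$, let $O_P$ be the sum of $|df_k(e)|$
over the edges of $\ell_k\Z^2$ within distance $7\ell_k$ of $P$. The same
observation proves (2).

For such an edge $P\subset U_e$. Hence, for $\ell_{k+1}<\ell\le\ell_k$, the sum
in \eqref{eq:multi} is at most
\[
C\sum_e|df_k(e)|^p\sup_{U_e}e^{ah_{\ell_k}}
\sum_{P\in\D_\ell,\ P\subset U_e}\sup_Pe^{ah_{\ell,\ell_k}}.
\]
The inner sum is independent of $\F_{\ell_k}$, and its $L^r$ norm is bounded
because $\ell_k/\ell\le1/\eps$. The conditional Minkowski inequality gives (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cond}]
Apply Lemma \ref{lem:multi} with $r=1$. Let $u$ be the bilinear interpolation
of $f_n$ on $\ell\Z^2$, with $n$ large. It is admissible, and
$|\nabla u|\le2\min(O_P,1)/\ell$ on $P\in\D_\ell$. So for every $\tilde p\ge p$
\begin{equation}\label{eq:mean}
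\E\,\Ca_{\tilde p}(e^{ah_\ell})\le C\,\ell^{-\lambda-(\tilde p-p)}.
\end{equation}
The case $\tilde p=p$ shows that $m_\eps/L$ converges to $\lambda(p,a)$. By
\eqref{eq:conc} and the Borel--Cantelli lemma,
$\Ca_p(e^{ah_\eps})=\eps^{-\lambda(p,a)+o(1)}$ almost surely. This is the first
claim, with
\begin{equation}\label{eq:thetalambda}
\theta(p)=p+\frac{\gamma^2}2-\lambda(p,\gamma).
\end{equation}
The case $\tilde p>p$ of \eqref{eq:mean} shows that $\theta$ is nondecreasing.
H\"older's inequality for the measure $\rho_\eps\de x$, whose mass converges,
shows that $(\theta(p)-p)/p$ is nonincreasing. The test function $u=x_1$ gives
$\theta(p)\ge p$.

By Lemma \ref{lem:dual} and isotropy,
\begin{equation}\label{eq:dualexp}
\lambda\big(p',(1-p')a\big)=(1-p')\,\lambda(p,a).
\end{equation}
Since $-h_\eps$ has the law of $h_\eps$, the function $\lambda(p,a)$ is even in
$a$. Thus $\lambda(2,a)=0$ for all $a$, and $\theta(2)=q_c$. Finally, for
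$p\ge2$ Jensen's inequality gives
$\Ca_p(e^{\gamma h_\eps})\ge\Ca_2(e^{2\gamma h_\eps/p})^{p/2}$. Hence
$\lambda(p,\gamma)\ge0$, which is the last inequality in \eqref{eq:theta}.
\end{proof}

\section{Estimate from below}\label{sec:below}

The limit of the functions $f_n$ is nonconstant, yet it is very flat at most
points of $M$. We express this by a pointwise inequality of the kind
introduced by Haj\l asz \cite{Ha}, and test the empirical measure against this
one function.

\begin{lemma}\label{lem:below}
Let $q>1$ and $1<p<p_q$. Almost surely, for every $\mu$ as in Theorem
\ref{th:main},
\[
\liminf_{N\to\infty}N^{p'/2}\,\mathbb E_\mu[W_q^q(X^N,\mu)]>0.
\]
\end{lemma}

\begin{proof}
We have $\theta(p)>q(p-1)$. So we can choose $\lambda>\lambda(p,\gamma)$ with
$\theta_1=p+\gamma^2/2-\lambda>q(p-1)$. Apply Lemma \ref{lem:multi} with
$a=\gamma$ and $r=1$, and set
\[
f=\limsup_nf_n,\qquad G(x)=\sup_{P\ni x}O_P\,\ell_P^{-q/p'}.
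\]
For $P\in\D_\ell$, \eqref{eq:scaling} gives
$\E[M(P)\,|\,\F_\ell]\le\ell^{q_c}\sup_Pe^{\gamma h_\ell}$. Therefore
\[
\E\int_QG^p\de M\le\sum_\ell\ell^{-q(p-1)}\,\E\sum_{P\in\D_\ell}O_P^pM(P)
\le C\sum_\ell\ell^{\,\theta_1-q(p-1)}<\infty.
\]
In particular $G\in L^p(\mu)$ almost surely.

For $x\ne y$ in $Q$, choose $P\ni x$ with $\ell_P/2<|x-y|_\infty\le\ell_P$.
Then $y\in3P$, and
\[
|f(x)-f(y)|\le O_P\le G(x)\,(2|x-y|)^{q/p'}.
\]
We integrate this against an optimal coupling, with $x$ distributed according
to $\mu$ and $y$ according to $X^N$. H\"older's inequality gives
\[
\Big|\int f\de(X^N-\mu)\Big|^{p'}
\le2^q\,\|G\|_{L^p(\mu)}^{p'}\,W_q^q(X^N,\mu).
\]
The function $f$ is bounded and does not depend on the sample. It takes each of
the values $0$ and $1$ on a set of positive $\mu$-measure. By the central limit
theorem, $\sqrt N\int f\de(X^N-\mu)$ converges in law to a nondegenerate
Gaussian variable, and the claim follows.
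\end{proof}

\section{Estimate from above}\label{sec:above}

Here we use Lemma \ref{lem:multi} with the dual exponent and the dual weight.
The level lines of $f_n$ then provide paths along which a Kantorovich potential
varies little.

Let $R$ be a dyadic square. A \emph{frame} of $R$ is a union of four paths. Two
join the vertical sides of $R$, one in the upper half and one in the lower
half. The other two join the horizontal sides, one in the left half and one in
the right half. A frame is connected. It crosses each of the four children of
$R$ from left to right, so it meets every frame of every child.

Let $O_{R,P}\ge0$ be numbers indexed by the dyadic squares $P\subset R$, with
$O_{R,R}\ge1$. We call them \emph{crossing weights} for $R$ if the following
holds. For every finite partition $\cP\ne\{R\}$ of $R$ into dyadic squares,
there is a subfamily $\cP_R\subset\cP$ that covers a frame of $R$ and satisfies
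\begin{equation}\label{eq:cross}
\sum_{P\in\cP_R}\ell_P^q\le\sum_{P\in\cP}\ell_P^q\,O_{R,P}.
\end{equation}

The next lemma is deterministic. It takes the place of the $H^{-1}$ estimate
used in \cite{BC,AGT}, and it needs neither a density nor a doubling condition.

\begin{lemma}\label{lem:det}
Let $p,q>1$. Let $\mu,\nu$ be probability measures on $Q$ that give no mass to
the boundaries of dyadic squares, with $\mu(P)>0$ for all $P$. Given crossing
weights for every dyadic square $R$, set
\[
Z_R(\mu)=\sum_{P\subset R}\ell_P^q\,\mu(P)^{1-p'}O_{R,P}^{p'},\qquad
\sigma_R=\sum_{R'\text{ child of }R}|\nu(R')-\mu(R')|,
\]
and suppose that all $Z_R(\mu)$ are finite. Then
\[
W_q^q(\nu,\mu)\le C(p,q)\,D^{p'},\qquad
D=\sum_\ell\Big(\sum_{R\in\D_\ell}Z_R(\mu)\,\sigma_R^{p'}\Big)^{1/p'}.
\]
\end{lemma}

\begin{proof}
We may assume $D<\infty$. Let $\varphi$ be continuous on $Q$, and put
\[
\varphi^c(y)=\max_{x\in Q}\big(\varphi(x)-|x-y|^q\big),\qquad
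g=\varphi^c-\varphi\ge0,\qquad H=\int g\de\mu.
\]
By definition,
\begin{equation}\label{eq:point}
\varphi(x)\le\varphi(y)+g(y)+|x-y|^q\qquad\text{for all }x,y\in Q.
\end{equation}

\emph{Step 1: a partition adapted to $\varphi$.} Call a dyadic square $P\ne Q$
steep if $\int_Pg\de\mu>\ell_P^q\,\mu(P)$. Fix $\eps<1$. Consider the steep
squares of side at least $\eps$ together with all squares of side $\eps$, and
let $\cP$ consist of the maximal ones. This is a finite partition of $Q$, and
\[
H_\eps:=\sum_{P\in\cP}\ell_P^q\,\mu(P)\le H+\eps^q.
\]
The parent of $P\in\cP$ is not steep. So it contains a point $y_P$ with
$g(y_P)\le(2\ell_P)^q$. If the parent is $Q$, we take for $y_P$ a maximum point
of $\varphi$, where $g=0$.

Set $u_P=\varphi(y_P)+C_1\ell_P^q$, with $C_1=2^q+8^{q/2}$. From
\eqref{eq:point} we get
\begin{gather}
\varphi\le u_P\le\varphi^c+2C_1\ell_P^q\quad\text{on }P,\label{eq:sand}\\
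|u_P-u_{P'}|\le C(\ell_P^q+\ell_{P'}^q)\quad\text{if }P\cap P'\ne\emptyset.
\label{eq:touch}
\end{gather}
With $\sigma=\nu-\mu$, \eqref{eq:sand} gives
\begin{equation}\label{eq:red}
\int\varphi\de\nu-\int\varphi^c\de\mu
\le\sum_{P\in\cP}u_P\,\sigma(P)+2C_1H_\eps.
\end{equation}

\emph{Step 2: chaining the frames.} Let $\mathcal T$ be the family of dyadic
squares that strictly contain an element of $\cP$. For $R\in\mathcal T$ choose
$\cP_R$ as in \eqref{eq:cross}, for the partition of $R$ induced by $\cP$. We
discard the squares that miss the frame, so that the union of $\cP_R$ is
connected. For $R\in\cP$ put $\cP_R=\{R\}$. In both cases H\"older's inequality
gives
\[
\omega_R:=\sum_{P\in\cP_R}\ell_P^q\le H(R)^{1/p}Z_R(\mu)^{1/p'},\qquad
H(R)=\sum_{P\in\cP,\ P\subset R}\ell_P^q\,\mu(P).
\]

For $R\in\mathcal T$ define $u_R=u_P$, where $P$ is any element of $\cP_R$. If
$R'$ is a child of $R$, then $R'\in\mathcal T\cup\cP$, and the union of
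$\cP_R\cup\cP_{R'}$ is connected. Summing \eqref{eq:touch} along a chain without
repetitions, we get $|u_{R'}-u_R|\le C(\omega_R+\omega_{R'})$.

Since $\sigma(Q)=0$ and $|\sigma(R')|\le\sigma_{R'}$, it follows that
\[
\sum_{P\in\cP}u_P\,\sigma(P)
=\sum_{R\in\mathcal T}\ \sum_{R'\text{ child of }R}(u_{R'}-u_R)\,\sigma(R')
\le C\sum_{R\in\mathcal T\cup\cP}\omega_R\,\sigma_R.
\]
At each level the sum of the $H(R)$ is at most $H_\eps$. By H\"older's
inequality at each level, the right-hand side is at most $CDH_\eps^{1/p}$. We
insert this in \eqref{eq:red} and let $\eps\to0$:
\begin{equation}\label{eq:pre}
\int\varphi\de\nu-\int\varphi^c\de\mu\le CDH^{1/p}+2C_1H.
\end{equation}

\emph{Step 3: absorbing the last term.} Let $\tau=1/(2+2C_1)$ and
$\nu_\tau=(1-\tau)\mu+\tau\nu$. By \eqref{eq:pre},
\begin{align*}
\int\varphi\de\nu_\tau-\int\varphi^c\de\mu
&=\tau\Big(\int\varphi\de\nu-\int\varphi^c\de\mu\Big)-(1-\tau)H\\
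&\le\tau\big(CDH^{1/p}-H\big)\le CD^{p'}.
\end{align*}
By Kantorovich duality \cite{Sa}, the supremum of the left-hand side over
$\varphi$ is $W_q^q(\nu_\tau,\mu)$. Finally, the triangle inequality and the
convexity of $W_q^q$ give
\[
W_q(\nu,\mu)\le(1-\tau)^{1/q}\,W_q(\nu,\mu)+W_q(\nu_\tau,\mu),
\]
and the lemma follows.
\end{proof}

We now construct crossing weights for the Liouville measure. Set
\[
\xi(s)=q_c\,s-\frac{\gamma^2}2s^2.
\]

\begin{lemma}\label{lem:weights}
Let $q>1$ and $p>p_q$. There are random crossing weights such that, for every
$b\in(0,1]$, the following expectations are finite and satisfy
\[
\E\sum_{R\in\D_\ell}Z_R(M)\,M(R)^b\le\ell^{\,q-2+\xi(b+1-p')-o(1)}
\qquad\text{as }\ell\to0.
\]
\end{lemma}

\begin{proof}
Fix $r$ so large that $r'<4/\gamma^2$. Since $p>p_q$, we can fix
$0<\delta<q-\theta(p)/(p-1)$. Apply Lemma \ref{lem:multi} with the exponent $p'$
in place of $p$, and with
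\[
a=(1-p')\gamma,\qquad\lambda=(1-p')\lambda(p,\gamma)+\delta.
\]
This choice is allowed by \eqref{eq:dualexp}.

Let $\cP\ne\{Q\}$ be a finite dyadic partition of $Q$, and take $n$ large. For
$t\in(0,1)$ let $\cP(t)$ be the family of squares of $\cP$ that meet
$\{f_n=t\}$. These squares lie in the left half of $Q$. Every path in $Q$ from
the left side to the right side meets their union, so this union contains a
path from the bottom to the top. Moreover
\[
\int_0^1\sum_{P\in\cP(t)}\ell_P^q\de t
=\sum_{P\in\cP}\ell_P^q\osc(f_n,P)\le\sum_{P\in\cP}\ell_P^q\,O_P.
\]
For some $t$ the integrand is at most the right-hand side. We repeat the
construction for the other three halves, using the symmetries of $Q$. The sums
$O_{Q,P}$ of the four variables $O_P$ are then crossing weights for $Q$.

For $P\in\D_\ell$, \eqref{eq:scaling} gives
\[
M(P)^{1-p'}\le\ell^{\,q_c(1-p')}\,\sup_Pe^{ah_\ell}\ M^P(Q)^{1-p'}.
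\]
The last factor is independent of $\F_\ell$, and it belongs to $L^r$ by
\eqref{eq:moments}. By the conditional Minkowski inequality and
\eqref{eq:multi}, the part of $Z_Q(M)$ coming from $\D_\ell$ has $L^r$ norm at
most
\[
C\,\ell^{\,q+q_c(1-p')+p'-2-\lambda}=C\,\ell^{\,q-\theta(p)/(p-1)-\delta}.
\]
Here we used \eqref{eq:thetalambda} and $p'-2=(2-p)(p'-1)$. The exponent is
positive, so $Z_Q(M)\in L^r$. By the choice of $r$,
$\E[Z_Q(M)M(Q)^b]<\infty$.

For $R\in\D_\ell$ we define $O_{R,P}$ by the same construction, applied to the
rescaled noise that defines $M^R$. Let $Z^R$ be the corresponding copy of
$Z_Q(M)$. With $s=b+1-p'$, \eqref{eq:scaling} gives
\[
Z_R(M)\,M(R)^b\le\ell^{\,q+q_cs}
\exp\Big(\gamma s\,h_\ell(x_R)+C\ell\sup_Q|\nabla h_\ell|\Big)\,Z^RM^R(Q)^b.
\]
The product $Z^RM^R(Q)^b$ is independent of $\F_\ell$, and its mean is finite
and independent of $R$. By \eqref{eq:grad} and H\"older's inequality with an
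exponent close to $1$, the exponential has mean at most
$\ell^{-\gamma^2s^2/2-o(1)}$. It remains to sum over the $\ell^{-2}$ squares.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $p>p_q$ and $b=\min(p'/2,1)$. We apply Lemma \ref{lem:det} to $\nu=X^N$,
with the weights of Lemma \ref{lem:weights}. The number of points in a square
is binomial. Jensen's inequality if $p'\le2$, and Rosenthal's inequality if
$p'>2$, give
\[
\mathbb E_\mu[\sigma_R^{p'}]\le CN^{-p'/2}\mu(R)^b.
\]
Since $\mu$ is comparable to $M$, Minkowski's inequality yields
\begin{equation}\label{eq:above}
\mathbb E_\mu[W_q^q(X^N,\mu)]\le C_\mu N^{-p'/2}
\bigg[\sum_\ell\Big(\sum_{R\in\D_\ell}Z_R(M)M(R)^b\Big)^{1/p'}\bigg]^{p'}.
\end{equation}
By Lemma \ref{lem:weights} and Jensen's inequality, the series has finite mean,
and so converges almost surely, provided that
\begin{equation}\label{eq:conv}
q-2+\xi(b+1-p')>0.
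\end{equation}

Suppose that $q\le q_c$. Then $p>p_q\ge2$, so $s=b+1-p'=1-p'/2$ lies in
$(0,1)$, where $\xi(s)\ge2s$. From $\theta(p_q)\ge p_q$ and \eqref{eq:self} we
get $p'<p_q'\le q$. The left-hand side of \eqref{eq:conv} is therefore at least
$q-p'>0$. We let $p\downarrow p_q$ in \eqref{eq:above} and $p\uparrow p_q$ in
Lemma \ref{lem:below}, along sequences, and obtain
\[
\mathbb E_\mu[W_q^q(X^N,\mu)]=N^{-p_q'/2+o(1)}.
\]
With \eqref{eq:onetwo}, this proves the limit in (1). By Theorem \ref{th:cond},
\[
q_c\le\theta(p_q)=q(p_q-1)\le p_q+\frac{\gamma^2}2,
\quad\text{that is,}\quad
\frac{q_c}q\le p_q-1\le\frac{q_c-1}{q-1}.
\]
These inequalities are the stated bounds on $\kappa(q)$.

Suppose now that $q>q_c$, so that $p_q<2$. Choose $p\in(p_q,2)$ close to $2$.
Then $b=1$ and $\xi(2-p')$ is close to $0$, so \eqref{eq:conv} holds because
$q>2$. By \eqref{eq:above} and \eqref{eq:onetwo}, statement (2) holds with
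$\delta=p'/2-1>0$.
\end{proof}

\section{The exponent for small $\gamma$}\label{sec:small}

For $q=2$, equation \eqref{eq:self} reads $p_2-2=\theta(p_2)-p_2$, and the
right-hand side is at most $\gamma^2/2$. To get a matching bound from below we
correct an affine function one block of scales at a time. A similar incremental
homogenization is used in \cite{CMOW} for a diffusion in a random drift.

\begin{lemma}\label{lem:small}
As $\gamma\to0$ and $p\to2$, we have
$\liminf\,(\theta(p)-p)/\gamma^2\ge1/2$.
\end{lemma}

\begin{proof}
Fix small $\delta,T>0$, and choose $\eps=\eps(\gamma)$ so that
$T_\gamma=\gamma^2\log(1/\eps)$ tends to $T$. Cut every dyadic square into two
triangles along the diagonal of slope $1$. These triangulations are nested. Let
$\Delta$ be one of the two triangles of $Q$, and let $v$ be a unit vector.

Since $K$ is radial, Plancherel's identity shows that the projection of $Kv$ on
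the gradients in $L^2(\R^2;\R^2)$ has squared norm $1/2$. So there is
$\psi\in C_c^\infty(\R^2)$ such that
\[
2\,v\cdot m+\|\nabla\psi\|_{L^2}^2\le-\frac12+\delta,
\qquad\text{where }m=\int K\,\nabla\psi.
\]
This implies $|m|\le\|\nabla\psi\|_{L^2}\le2$. For different $v$ we use
rotations of the same $\psi$. Define
\[
\Phi(x)=\gamma\int_\eps^1\!\!\int_{\R^2}
\psi\Big(\frac{x-y}t\Big)\,t^{-1/2}\,\mathcal W(\de y,\de t).
\]
Both $\Phi$ and $\eps\nabla^2\Phi$ have variance $O(\gamma^2)$, while
\[
\E|\nabla\Phi(x)|^2=T_\gamma\|\nabla\psi\|_{L^2}^2,\qquad
\E[\gamma h_\eps(x)\nabla\Phi(x)]=T_\gamma\,m.
\]
Fix a Lipschitz function $\eta:\Delta\to[0,1]$ that vanishes on
$\partial\Delta$ and has average at least $1-\delta$. Let $\phi$ be the
piecewise affine interpolation of $\eta\Phi$ on the triangles of size $\eps$.

Consider one of these triangles $\Delta'$, with a vertex $x$. On $\Delta'$, the
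difference $\nabla\phi-\eta(x)\nabla\Phi(x)$ is a centered Gaussian vector of
variance $O(\gamma^2)$. The oscillation of $\gamma h_\eps$ on $\Delta'$ is
$\gamma$ times a variable with uniformly Gaussian tails. The Gaussian vector
$(\gamma h_\eps(x),\nabla\Phi(x))$ has bounded covariance. Hence, as
$\gamma\to0$ and $p\to2$, uniformly in $\Delta'$ and $v$,
\begin{align*}
\E\Big[\sup_{\Delta'}\rho_\eps\,|v+\nabla\phi|^p\Big]
&=\E\big[\rho_\eps(x)\,|v+\eta(x)\nabla\Phi(x)|^2\big]+o(1)\\
&=|v+\eta(x)Tm|^2+\eta(x)^2\,T\,\|\nabla\psi\|_{L^2}^2+o(1)\\
&\le1-\eta(x)\,T\Big(\frac12-\delta\Big)+4T^2+o(1).
\end{align*}
The second line is the Cameron--Martin formula. The average of the left-hand
side over $\Delta'\subset\Delta$ is thus at most a number
\[
\vartheta=1-T(1-\delta)\Big(\frac12-\delta\Big)+4T^2+o(1)
\]
that does not depend on $v$.

Start from $u_0=x_1$. Suppose that $u_k$ is $\F_{\eps^k}$-measurable and affine
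on each triangle of size $\eps^k$. On such a triangle write
$\nabla u_k=|\nabla u_k|\,v$, and build $\phi$ from the rescaled noise on
$\{\eps^{k+1}\le t<\eps^k\}$. We obtain $u_{k+1}$ by adding
$\eps^k|\nabla u_k|\,\phi$, in the rescaled variable. The corrections vanish on
the boundaries of the triangles, so every $u_k$ is admissible for $\Ca_p$. Let
\[
\mathcal A_k=\sum_\Delta\ \sup_\Delta\rho_{\eps^k}\int_\Delta|\nabla u_k|^p,
\]
where the sum is over the triangles of size $\eps^k$. Then $\mathcal A_0=1$, and
independence gives
$\E[\mathcal A_{k+1}\,|\,\F_{\eps^k}]\le\vartheta\mathcal A_k$. Thus
$\E\,\Ca_p(\rho_{\eps^k})\le\vartheta^k$, and
\[
\theta(p)-p\ge\frac{1-\vartheta}{\log(1/\eps)}
=\gamma^2\Big[(1-\delta)\Big(\frac12-\delta\Big)-4T+o(1)\Big].
\]
Since $\delta$ and $T$ are arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}]
The two bounds are the case $q=2$ of Theorem \ref{th:main}. Since
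$0<p_2-2=\theta(p_2)-p_2\le\gamma^2/2$, we have $p_2\to2$ as $\gamma\to0$. Lemma
\ref{lem:small} then gives $p_2-2\sim\gamma^2/2$. Therefore
\[
\kappa(2)=\frac{p_2-2}{2(p_2-1)}\sim\frac{\gamma^2}4.\qedhere
\]
\end{proof}

\end{document}
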